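# Algorithm Portfolios with Infinitely Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online algorithm portfolios that must be competitive, for every feature at once, with the best schedule for the instances that have that feature. Earlier guarantees of this kind require a finite set of features or a restricted adversary. We remove both restrictions. For every class of features, the optimal ratio is an integer: the smaller of the number of heuristics and a combinatorial parameter that we call the width of the class. If a feature is a range of values of any one of $d$ numeric attributes, the width is $d+1$. It is $2^d$ for boxes and infinite for halfplanes. For ranges, we give a polynomial-time portfolio with ratio $4(d+1)$, and we show that no smaller ratio is possible in polynomial time unless NP = RP.

## 1 Introduction

A hard computational problem usually comes with several heuristics, each fast on a different kind of instance. An algorithm portfolio looks at an instance and decides how to divide CPU time among them. Streeter and Smith [18] showed that this decision can be learned online with a strong guarantee. Given finitely many Boolean features, their portfolio asymptotically comes within a factor of 4 of the best schedule for each feature, although the features overlap.

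Suppose you want to apply their result to SAT. Like them, you begin with numbers, such as the size of a formula and its ratio of clauses to variables. You must then decide which formulas count as "large" before you know where the heuristics change their behavior. You would prefer a guarantee for every cutoff at once.

At first this looks impossible. An adversary can run a binary search, placing each formula between those known to favor heuristic $h_1$ and those known to favor $h_2$. No prediction then beats a coin flip. A portfolio, however, can run both heuristics and lose only a factor of 2. Does some fixed factor suffice with many heuristics and arbitrary running times, for all ranges of sizes simultaneously? What is the best factor for other classes of features? We answer both questions exactly.

Our scope has two limits. We consider deterministic heuristics that can be suspended and resumed, as in the experiments on features in [18]. Also, our lower bounds for numeric attributes use values whose precision grows with the number of instances. This is unavoidable, because at any fixed precision there are only finitely many features.

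### 1.1 Formal setup

Let $\mathcal H$ be a set of $k$ heuristics. Heuristic $h$ needs $T(h,x)\in[B]=\{1,\dots,B\}$ time units on instance $x$; a run that reaches the time limit $B$ counts as finished.

**Definition (schedule).** *A schedule $S$ is a sequence of pairs $(h,\tau)$, each of which gives $h$ a further $\tau$ time units. We write $T(S,x)$ for the first time at which some $h$ has received $T(h,x)$ units.*

Nothing is lost by taking each $\tau$ to be an integer, so we often view a schedule as a sequence of unit steps. Any $kB$ steps solve every instance.

Each instance comes with a *descriptor* in a set $Z$. A *feature* is a subset of $Z$, and $\mathcal G$ denotes a class of features with at least one nonempty member.

An adversary fixes a sequence $(z_1,x_1),\dots,(z_n,x_n)$. In round $i$, the portfolio sees the descriptor $z_i$, selects a schedule $S_i$ (possibly at random), and uses it to solve $x_i$. It learns only the outcomes of its own runs. It may keep running heuristics after $x_i$ is solved, and $T_i$ denotes all the CPU time it gives to heuristics in round $i$. The portfolio knows $n$, $k$ and $B$. Let

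$$\mathrm{OPT}(G)=\min_S\sum_{i:\,z_i\in G}T(S,x_i).$$

**Definition (ratio).** *A portfolio has ratio $\alpha$ and additive term $A$ if, for every sequence and every $G\in\mathcal G$,*

$$\mathbb E\Big[\sum_{i:\,z_i\in G}T_i\Big]\le\alpha\cdot\mathrm{OPT}(G)+A .$$

*The optimal ratio $\rho_k(\mathcal G)$ is the infimum of those $\alpha$ that can be achieved, for every fixed $B$, with $A=o(n)$.*

Running all heuristics in parallel shows that $\rho_k(\mathcal G)\le k$.

### 1.2 Summary of results

In §2, we recall the result for finite classes and the hardness theorem that we use.

In §3, we define the width $w(\mathcal G)$ and prove that $\rho_k(\mathcal G)=\min\{k,w(\mathcal G)\}$ for every class. The optimum is attained by running that many schedules at equal strength. This proof is not constructive, and the convergence it gives is slow.

In §4, we compute the following widths.

| Features | Width |
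|---|---|
| Ranges of one attribute | $2$ |
| Ranges of any one of $d$ attributes | $d+1$ |
| Conjunctions of ranges of at most $s$ of $d$ attributes | $\sum_{j=0}^s\binom dj$ |
| Boxes in $\mathbb R^d$ | $2^d$ |
| Halfplanes in $\mathbb R^2$ | $\infty$ |

In §5, we give an explicit polynomial-time portfolio for ranges of any one of $d$ attributes. Its ratio is $4(d+1)$ and its additive term grows as $n^{4/5}\log n$. We also prove a matching hardness result. We know of no earlier ratio independent of $k$, even for $d=1$.

## 2 Background

### 2.1 Finitely many features

Streeter and Smith keep one copy of the online greedy algorithm of [17] per feature, and choose among the copies with a sleeping experts algorithm [6]. In their model, the time limit applies to the schedule as a whole.

**Theorem 1** (Streeter and Smith, 2008). *For a fixed finite class of features and fixed $k$ and $B$, there is an online portfolio with ratio $4$ and additive term $O(n^{3/4})$.*

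The factor 4 is the price of computational efficiency. The additive term grows with the number of features, so the theorem says nothing about infinite classes.

### 2.2 Hardness of covering

We need the following form of Feige's theorem [10, 11], as stated in [14, §2].

**Theorem 2.** *For all fixed $c_0,\epsilon>0$, given a set system and an integer $t$, it is NP-hard to distinguish between these cases:*

- *(yes) some $t$ sets cover all the elements;*
- *(no) any $x\le c_0t$ sets leave at least a fraction $(1-1/t)^x-\epsilon$ of the elements uncovered.*

## 3 The Optimal Ratio

Given features $G_1,\dots,G_r$, the *first match* of $z$ is the least $j$ with $z\in G_j$, or $\infty$ if there is none. Consider a complete $r$-ary tree in which each internal node is labeled by a descriptor and has branches numbered $1,\dots,r$. We say that $\mathcal G$ *realizes* the tree if, for every root-to-leaf path, there are *witnesses* $G_1,\dots,G_r\in\mathcal G$ such that the branch taken at each node is the first match of that node's label.

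**Definition (width).** *The width $w(\mathcal G)$ is the supremum of those $r$ for which $\mathcal G$ realizes $r$-ary trees of every depth.*

These are the mistake trees of Moran *et al.* [16], applied to decision lists over $\mathcal G$. A realized tree stays realized if we truncate it or delete the last branch of every node. Finite classes have width 1.

**Theorem 3.** *For every $\mathcal G$ and $k$, we have $\rho_k(\mathcal G)=\min\{k,w(\mathcal G)\}$, and this ratio is attained.*

### 3.1 The lower bound

A deep $r$-ary tree forces one schedule to serve $r$ populations of instances.

Let $D_1,\dots,D_r$ be distributions over instances, and put $c_j(S)=\mathbb E_{x\sim D_j}[T(S,x)]$. Given a realized $r$-ary tree of depth $n$, generate a sequence by walking down from the root. In round $i$, let $z_i$ be the label of the current node. Draw a *type* $j$ with probability $p_j\propto(kB+1)^j$, draw $x_i$ from $D_j$, and take branch $j$.

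**Lemma 1.** *Suppose that $\min_S c_j(S)\le c$ for each $j$. On this sequence, a portfolio with ratio $\alpha$ and additive term $A$ satisfies*

$$\frac1n\sum_{i=1}^n\mathbb E\Big[\sum_{j=1}^r c_j(S_i)\Big]\le\alpha r(c+1)+\frac{r(kB+1)^rA}{n}.$$

*Proof.* Let $G_1,\dots,G_r$ be the witnesses for the path. Then $G_j$ contains every round of type $j$ and no round of a larger type. Since $kB\sum_{l<j}p_l\le p_j$, the best schedule for $D_j$ shows that $\mathbb E[\mathrm{OPT}(G_j)]\le np_j(c+1)$.

The schedule $S_i$ is independent of the type and instance drawn in round $i$. So the portfolio's expected time on $G_j$ is at least $p_j\sum_i\mathbb E[c_j(S_i)]$. Apply the guarantee to $G_j$, divide by $np_j$, and sum over $j$, using $p_j\ge(kB+1)^{-r}$. □

*Proof of the lower bound in Theorem 3.* Let $r=\min\{k,w(\mathcal G)\}$. Under $D_j$, let heuristic $h_j$ need more than $y$ units with probability $1/(y+1)$, for $y=0,\dots,B-1$. Let every other heuristic need $B$ units. We may take $c=1+\ln B$.

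Suppose that $S$ gives $y_j$ of its first $y<B$ steps to $h_j$. By the Cauchy–Schwarz inequality,

$$\sum_j\Pr_{x\sim D_j}[T(S,x)>y]=\sum_j\frac1{y_j+1}\ge\frac{r^2}{y+r}.$$

Summing over $y$ gives $\sum_jc_j(S)\ge r^2\ln(1+B/r)$. If $A=o(n)$, Lemma 1 now yields $\alpha\ge r\ln(1+B/r)/(2+\ln B)$, which tends to $r$ as $B\to\infty$. □

Lemma 1 also shows why scheduling is needed. Suppose that $k$ and $w(\mathcal G)$ are at least 2. For $j=1,2$, let $h_j$ need one unit under $D_j$, and let all other heuristics need $B$. A portfolio that solves each instance with a single heuristic then has ratio at least $(B+1)/4$.

### 3.2 From schedules to lists

The upper bounds use the following *list game* with $K$ actions. In round $i$, a learner sees $z_i$ and chooses a distribution $P_i$ over nonempty lists of at most $r$ actions. It then sees a loss vector $\ell_i\in[0,1]^K$. The loss of a list is $\ell_i(\Lambda)=\min_{a\in\Lambda}\ell_i(a)$. The learner has *regret* $R$ at horizon $n$ if

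$$\sum_{i:\,z_i\in G}\big(\mathbb E_{\Lambda\sim P_i}[\ell_i(\Lambda)]-\ell_i(a)\big)\le R\tag{1}$$

for all sequences of length $n$, all $G\in\mathcal G$ and all actions $a$. Padding with zero losses gives the same bound for shorter sequences.

A portfolio can learn all the running times on $x_i$ by *exploring*, that is, by running every heuristic to completion. This costs at most $kB$. As in [17, 18], we explore only occasionally.

**Lemma 2.** *Let a learner have regret $R$ at horizon $m\le n$. Query it in each of $n$ rounds, but add a round to its history only if an independent coin of bias $m/n$ comes up heads. Restart it after every $m$ updates. Then, for each $G$ and $a$, the left side of (1) has expectation at most $2Rn/m$. The losses may be random, provided that $(P_i,\ell_i)$ is independent of the $i$-th coin.*

*Proof.* The sum over the rounds with heads is at most $R$ times the number of times the learner is started. That number has expectation at most 2. By independence, the expectation of this sum is $m/n$ times that of the full sum. □

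The main step is the following lemma, which we prove in §3.3.

**Lemma 3.** *If $w(\mathcal G)\le r$, then for every $K$ there is a learner with lists of size $r$ and regret $R(n)=o(n)$.*

*Proof of the upper bound in Theorem 3.* We may assume that $r=w(\mathcal G)<k$. Take as actions the $k^{kB}$ schedules with $kB$ steps, with losses $T(S,x_i)/(kB)$. Apply Lemma 2 to the learner of Lemma 3, with $m=\lceil\sqrt n\rceil$, and explore on heads.

In each round, draw a list and let its schedules take unit steps in turn. This takes at most $r$ times as long as the fastest schedule on the list. The expected time on $G$ is therefore at most

$$r\cdot\mathrm{OPT}(G)+2rkB\,nR(m)/m+kBm=r\cdot\mathrm{OPT}(G)+o(n).\qquad\square$$

### 3.3 Proof of Lemma 3

The difficulty is that the learner is never told which rounds belong to $G$. We pass to a Bayesian learner and let it sample candidates for $(G,a)$ from a posterior slightly in the future. Bounded width confines the first matching candidate to about $r$ possibilities. An entropy argument then removes the look into the future.

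Fix $\epsilon>0$. It suffices to achieve regret $\epsilon n$ at one horizon $n$, since that learner can be restarted every $n$ rounds. We take $n=L^q$ and use $N>r$ samples, where $N$, $q$ and $L$ are chosen at the end. Let $D<\infty$ be the largest depth of an $(r+1)$-ary tree realized by $\mathcal G$.

**Reduction to a prior.** A learner assigns a distribution over lists to each history. The set of learners is thus a product of simplices, which is compact and convex. For each choice of a sequence, a feature $G$ and an action $a$, the left side of (1) is a continuous affine function of the learner.

By compactness, it suffices to handle finitely many such choices at a time. By the minimax theorem, it then suffices to achieve expected regret $\epsilon n$ when the sequence, $G$ and $a$ are drawn jointly from a known prior with finite support.

Fix such a prior. Let $F_t=(z_1,\ell_1,\dots,z_{t-1},\ell_{t-1},z_t)$ be the information available in round $t$, and let

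$$v_t=\min_\Lambda\ \mathbb E\big[\mathbf 1\{z_t\in G\}\,(\ell_t(\Lambda)-\ell_t(a))\big],$$

where $\Lambda$ ranges over lists that are functions of $F_t$. Independent randomization cannot lower this minimum. We must show that $\sum_tv_t\le\epsilon n$.

**Choosing times.** Let $I_1=[n]$. For $j=1,\dots,q$, split $I_j$ into $L$ consecutive blocks of equal length, and let $I_{j+1}$ be a uniformly random block. Draw $t_j$ uniformly from the block that cyclically precedes $I_{j+1}$. The final block $I_{q+1}$ consists of one round $t^*$. All these choices are independent of the draw from the prior, and each $t_j$ is uniform on $[n]$.

Call the choices *good* if no $I_{j+1}$ is the first block of $I_j$. They fail to be good with probability at most $q/L$. Good choices satisfy $t_1<\dots<t_q<t^*$. Fix good choices for now.

**Lists that look ahead.** Given $F_{t^*}$, draw $N$ samples $(G^\nu,a^\nu)$, $\nu\in[N]$, from the conditional law of $(G,a)$. Draw them independently of each other and of the rest of the outcome. Define the *code*

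$$C_j=\big(a,\ \mathbf 1\{z_{t_1}\in G\},\dots,\mathbf 1\{z_{t_{j-1}}\in G\}\big),$$

and let $C_j^\nu$ be the corresponding code of sample $\nu$. Put $H_j=(F_{t_j},C_j^1,\dots,C_j^N)$.

Let $Y_j$ be the first match of $z_{t_j}$ among $G^1,\dots,G^N$. Let $\Gamma_j$ consist of the $r$ indices $\nu\in[N]$ with the largest values of $\Pr[Y_j=\nu\mid H_j]$, with ties broken by index. The list $\Lambda_j=\{a^\nu:\nu\in\Gamma_j\}$ is a function of $H_j$. Let $M_j$ be the event that $Y_j\in[N]\setminus\Gamma_j$.

**Step 1: the events $M_j$ are rare.** We claim that

$$\sum_{j=1}^q\Pr[M_j]\le DN^{r+2}.\tag{2}$$

For nonempty $V_1,\dots,V_{r+1}\subseteq\mathcal G$, define the *rank* of $V_1\times\dots\times V_{r+1}$ as the largest depth of an $(r+1)$-ary tree realized with witnesses from this product. The rank lies between $0$ and $D$.

Let $V_j^\nu$ be the set of features that agree with $G^\nu$ on $z_{t_1},\dots,z_{t_{j-1}}$. Let $\Psi_j$ be the sum of the ranks of $V_j^{\nu_1}\times\dots\times V_j^{\nu_{r+1}}$ over all $\nu_1<\dots<\nu_{r+1}$. The sets $V_j^\nu$ are determined by $H_j$, and

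$$DN^{r+1}\ge\Psi_1\ge\dots\ge\Psi_{q+1}\ge0 .$$

Condition on $H_j$. Let $\nu_1<\dots<\nu_{r+1}$ be the $r+1$ likeliest finite values of $Y_j$, and let $\pi$ be the smallest of their probabilities. Then $\Pr[M_j\mid H_j]\le N\pi$.

Suppose that $\pi>0$. For each $l\in[r+1]$, restrict the product $V_j^{\nu_1}\times\dots\times V_j^{\nu_{r+1}}$ to the tuples in which the first match of $z_{t_j}$ is $l$. Each restriction is again a product, and it is nonempty because $Y_j=\nu_l$ has positive probability. Some restriction has smaller rank than the original product. Otherwise, we could join their $r+1$ trees under a root labeled $z_{t_j}$ and exceed the original rank.

For that $l$, the event $Y_j=\nu_l$ implies $\Psi_{j+1}\le\Psi_j-1$. Hence $\mathbb E[\Psi_j-\Psi_{j+1}\mid H_j]\ge\pi$, which also holds if $\pi=0$. Taking expectations and summing over $j$ proves (2).

**Step 2: the lists have small regret.** Condition on $F_{t^*}$, which determines $z=z_{t_j}$ and $\ell=\ell_{t_j}$. Under this conditioning, let $p=\Pr[z\in G]$. If $p=0$, there is no regret in round $t_j$. Otherwise, let $\mu=\mathbb E[\ell(a)\mid z\in G]$.

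The list $\Lambda_j$ is conditionally independent of $(G,a)$, so its expected regret in round $t_j$ is $p\,(\mathbb E[\ell(\Lambda_j)]-\mu)$. Given that $Y_j$ is finite, $a^{Y_j}$ has the law of $a$ conditioned on $z\in G$, as in rejection sampling. This action is on the list unless $M_j$ occurs. Therefore

$$\mathbb E[\ell(\Lambda_j)]\le\mu+\Pr[M_j]+(1-p)^N .$$

Now use $p(1-p)^N\le1/N$ and remove the conditioning. The expected regret of $\Lambda_j$ in round $t_j$ is at most $\Pr[M_j]+1/N$.

**Step 3: looking ahead is unnecessary.** In round $t_j$, a learner can draw $N$ independent codes from the law of $C_j$ given $F_{t_j}$, and apply the function that defines $\Lambda_j$ (extended arbitrarily where it is undefined).

Let $\Delta_j$ be the expected total variation distance between the laws of $C_j$ given $F_{t_j}$ and given $F_{t^*}$. Conditionally on the entire draw from the prior, couple each of the learner's codes optimally with the corresponding $C_j^\nu$. The two lists then differ with probability at most $N\Delta_j$. Hence

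$$v_{t_j}\le\Pr[M_j]+1/N+N\Delta_j.\tag{3}$$

Let $\eta(t)$ be the conditional entropy of $C_j$ given $F_t$, in nats. It is nonincreasing in $t$ and lies in $[0,q+\ln K]$. By the inequalities of Pinsker and Jensen,

$$\Delta_j^2\le\tfrac12\big(\eta(t_j)-\eta(t^*)\big).$$

We now average over the times. Fix $I_1,\dots,I_j$ and $t_1,\dots,t_{j-1}$. This fixes the function $\eta$, and $I_{j+1}$ is still a uniformly random block of $I_j$. For good choices, $t^*$ lies in $I_{j+1}$ and $t_j$ lies in the block just before it. The decreases of $\eta$ across the $L-1$ pairs of consecutive blocks sum to at most $2(q+\ln K)$. It follows that

$$\mathbb E[\mathbf 1\{\text{good}\}\,\Delta_j]\le\sqrt{(q+\ln K)/L}.$$

Finally, average (3) over $j$ and over the times, using $v_t\le1$ when the choices are not good. Together with (2), this gives

$$\frac1n\sum_{t=1}^nv_t\le\frac qL+\frac{DN^{r+2}}q+\frac1N+N\sqrt{\frac{q+\ln K}L}.$$

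Choosing $N$, then $q$, then $L$ sufficiently large makes the right side at most $\epsilon$. □

## 4 Numeric Attributes

Let $Z=\mathbb R^d$, and write $z(c)$ for the $c$-th attribute of $z$. For $1\le s\le d$, let $\mathcal G_{d,s}$ consist of the sets

$$\{z: z(c)\in J_c\text{ for all }c\in C\},$$

where $C\subseteq[d]$ has at most $s$ elements and each $J_c$ is an interval.

**Theorem 4.** *The width of $\mathcal G_{d,s}$ is $\sum_{j=0}^s\binom dj$. The width of the class of open halfplanes in $\mathbb R^2$ is infinite.*

*Proof.* Let $r=\sum_{j=0}^s\binom dj$.

*The width is at least $r$.* List the subsets of $[d]$ with at most $s$ elements as $C_1,\dots,C_r$, in nonincreasing order of size. Put

$$G_j(\theta)=\{z:z(c)<\theta(c)\text{ for all }c\in C_j\}.$$

Give each node of the tree an open box of candidates for $\theta$, starting with $(0,1)^d$, and label the node with the center $z$ of its box. Branch $j$ keeps the candidates with $\theta(c)>z(c)$ for $c\in C_j$ and $\theta(c)<z(c)$ for $c\notin C_j$. For these candidates, $z\in G_l(\theta)$ exactly when $C_l\subseteq C_j$, so the first match is $j$. Any $\theta$ in the box of a leaf supplies witnesses for its path. The labels in a tree of depth $n$ have $O(n)$ bits per attribute.

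*The width is at most $r$.* Suppose that an $(r+1)$-ary tree of depth $n$ is realized, and fix witnesses for each path. The intervals used by a path's witnesses cut each axis into at most $4r+5$ *cells*, namely their endpoints and the open intervals that remain. Call a round *fresh* if, on some axis, its descriptor is the first on the path to land in its cell. There are at most $d(4r+5)$ fresh rounds.

The *signature* of a path records which attributes each witness uses, which rounds are fresh, and the truth value of each interval condition in each fresh round. For fixed $d$, the number of signatures is polynomial in $n$.

Fix a signature and a node. We claim that the paths with this signature use at most $r$ of the node's branches. If the node's round is fresh, the signature determines the branch.

Otherwise, let $z$ be the node's label. On each axis $c$, consider the earlier fresh descriptors that are nearest to $z(c)$ from below and from above, allowing equality. If only one exists, use it twice. These two neighbors are determined by the node and the signature. The cell of $z(c)$ contains an earlier fresh value, so it contains one of the two neighbors.

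For $b\in\{0,1\}^d$, let $f_j(b)\in\{0,1\}$ indicate whether all conditions of $G_j$ hold when neighbor $b(c)$ is used on each axis $c$. The function $f_j$ is determined by the node and the signature, and it depends on at most $s$ bits. A path that takes branch $j$ supplies a vector $b^j$ with $f_j(b^j)=1$ and $f_l(b^j)=0$ for all $l<j$.

If all $r+1$ branches were taken, the functions $f_1,\dots,f_{r+1}$ would thus be linearly independent. But they lie in the space of multilinear polynomials of degree at most $s$, which has dimension $r$. This proves the claim. Each signature therefore belongs to at most $r^n$ paths, so $(r+1)^n\le\mathrm{poly}(n)\,r^n$, and $n$ is bounded.

*Halfplanes.* Now let $r$ be arbitrary, and for $j\in[r]$ put

$$G_j(\theta)=\{z:z(2)-\theta(2)<j\,(z(1)-\theta(1))\}.$$

Given a nonempty open set of candidates for $\theta$, label the node with any point $z$ of that set. For small $\delta>0$, the candidates close enough to $z-\delta\,(1,j-\frac12)$ form a nonempty open set on which the first match of $z$ is $j$. So the construction continues to any depth. □

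Thus, once features may weigh two attributes against each other linearly, no portfolio has a better ratio than running all heuristics in parallel.

## 5 Polynomial-Time Portfolios

We now treat $\mathcal G_{d,1}$ by a different, constructive argument. We first give a list learner, and then use it inside the online greedy algorithm.

### 5.1 One attribute

Sleeping experts algorithms summarize their past regret in one weight vector per round. We show that two vectors suffice for all intervals. Norms are Euclidean, and $W=\{u\in\mathbb R^K_{\ge0}:\|u\|\le1\}$.

**Lemma 4.** *There is an online procedure that, in round $i$, receives $y_i\in\mathbb R$, outputs $p_i^-,p_i^+\in W$, and then receives $g_i\in\mathbb R^K$ with $\|g_i\|\le1$, with the following guarantee. For every interval $J$, possibly empty, and every $a\in[K]$,*

$$\sum_{i:\,y_i\in J}g_i(a)\le\sum_{i=1}^n\max_\pm\langle p_i^\pm,g_i\rangle+50n^{3/4}.$$

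*Proof.* Set $\epsilon=n^{-1/4}$, $q=\lceil\sqrt n\rceil$ and $\lambda=24n^{3/4}$. Keep the past rounds in a row sorted by $y$, with $q$ dummy entries at each end. Dummy entries have $g=0$. For an assignment $\phi$ of a vector in $W$ to each position $j$ of the row, define

$$F(\phi)=\sum_j\big(\langle\phi_j,g_j\rangle-\epsilon\|\phi_j\|^2\big)-\lambda\sum_j\|\phi_{j+1}-\phi_j\| .$$

Let $\phi$ maximize $F$, and let $\Phi=F(\phi)$. Initially $\Phi=0$. When a new round arrives, find its place in the row. Output the averages $p^-$ and $p^+$ of $\phi$ over the $q$ entries just to its left and the $q$ entries just to its right.

Let $g$ be the new vector. Let $\psi$ and $\Phi'$ be the maximizer and the maximum after the insertion, and number the positions so that the new entry is at $0$. Choose $u\in\{-q,\dots,-1\}$ and $v\in\{1,\dots,q\}$ to minimize $\langle\psi_u,g\rangle$ and $\langle\psi_v,g\rangle$.

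We first show that the polygonal path $\psi_u,\dots,\psi_v$ is nearly straight. Let $\sigma$ be its length. It has fewer than $2q$ interior vertices, and each term in the first sum of $F$ is 3-Lipschitz on $W$. Moving all interior vertices to $\psi_u$ lowers that sum by at most $12q$ and leaves length at most 2. Optimality gives $\lambda(\sigma-2)\le12q\le\lambda$, so $\sigma\le3$.

Let $\Pi$ be the projection onto the segment from $\psi_u$ to $\psi_v$. For $u\le j\le v$, put $e_j=\psi_j-\Pi\psi_j$, and let $\delta=\max_j\|e_j\|$. Projection onto a convex set satisfies

$$\|\psi_{j+1}-\psi_j\|^2\ge\|\Pi\psi_{j+1}-\Pi\psi_j\|^2+\|e_{j+1}-e_j\|^2 .$$

Let $\sigma'$ be the length of the projected path. Since $e_u=e_v=0$, the triangle inequality in the plane gives $\sigma^2\ge\sigma'^2+(2\delta)^2$. Hence $\sigma-\sigma'\ge2\delta^2/3$. Projecting the path lowers the first sum of $F$ by at most $6q\delta$. Optimality gives $2\lambda\delta^2/3\le6q\delta$, so $\delta\le9q/\lambda$.

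Now let $Q=\sum_{j\ne0}\|\psi_j-\phi_j\|^2$. By the choice of $u$ and $v$ and the Cauchy–Schwarz inequality,

$$\langle\psi_0,g\rangle\le\max\{\langle\psi_u,g\rangle,\langle\psi_v,g\rangle\}+\delta\le\max_\pm\langle p^\pm,g\rangle+\sqrt{Q/q}+\delta .$$

Deleting the new entry does not increase the length penalty. Also, by strong concavity, the old objective has value at most $\Phi-\epsilon Q$ at the restriction of $\psi$. Thus $\Phi'\le\Phi-\epsilon Q+\langle\psi_0,g\rangle$. Maximizing over $Q$ gives

$$\Phi'-\Phi\le\max_\pm\langle p^\pm,g\rangle+\frac1{4\epsilon q}+\frac{9q}\lambda\le\max_\pm\langle p^\pm,g\rangle+n^{-1/4}.\tag{4}$$

In the final row, assign the $a$-th unit vector to the entries with $y_i\in J$, and zero to the others. This shows that the final value of $\Phi$ is at least $\sum_{i:\,y_i\in J}g_i(a)-\epsilon n-2\lambda$. Summing (4) over the rounds completes the proof. □

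The procedure maximizes an explicit strongly concave function. The ellipsoid method finds a feasible point within distance $1/n$ of the maximizer in polynomial time. Using that point changes the bound by at most 1.

### 5.2 Lists of size $d+1$

With $d$ attributes, Lemma 4 produces $2d$ vectors. The lighter vectors of all the pairs can share one place on the list.

**Lemma 5.** *The list game for $\mathcal G_{d,1}$ has a polynomial-time learner with lists of size $d+1$ and regret $O(d\sqrt K\,n^{3/4})$.*

*Proof.* Run one copy of the procedure for each attribute $c$. In a given round, name its outputs $p_c^0$ and $p_c^1$ so that $|p_c^0|\le|p_c^1|$, where $|\cdot|$ denotes the sum of the entries.

For each $c$, draw an action $a_c$ with probability proportional to $p_c^1(a_c)$. Also draw a pair $(c^*,a_0)$ with probability proportional to $p_{c^*}^0(a_0)$. These draws are independent, and a draw is arbitrary if all its weights vanish. The list is $\Lambda=\{a_0,a_1,\dots,a_d\}$.

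On seeing $\ell$, find the largest $\theta\in[0,1]$ such that

$$\sum_{c=1}^d\max_{b\in\{0,1\}}\langle p_c^b,\theta\mathbf 1-\ell\rangle\le0 .\tag{5}$$

The left side is nondecreasing and piecewise linear in $\theta$, and it is at most zero at $\theta=0$. Give $g=(\theta\mathbf 1-\ell)/\sqrt K$ to every copy.

We claim that $\mathbb E[\ell(\Lambda)]\le\theta$. Fix $b\in\{0,1\}^d$, and let $p=\sum_cp_c^{b(c)}$. If $p\ne0$, we can select a member of $\Lambda$ with law $p/|p|$, as follows.

If $b(c^*)=0$, select $a_0$ with probability $\sum_c|p_c^0|/|p|$, which is at most 1. This selects each action $a$ with probability $\sum_{c:\,b(c)=0}p_c^0(a)/|p|$. The probability that nothing has been selected is $\sum_{c:\,b(c)=1}|p_c^1|/|p|$. In that event, choose an attribute $c$ with $b(c)=1$ in proportion to $|p_c^1|$, and select $a_c$.

It follows that $|p|\,\mathbb E[\ell(\Lambda)]\le\langle p,\ell\rangle$, which also holds when $p=0$. Since $b$ was arbitrary, $\mathbb E[\ell(\Lambda)]$ satisfies (5) in place of $\theta$. This proves the claim.

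For the feature $\{z:z(c)\in J\}$, apply Lemma 4 with $J$ to copy $c$, and with the empty interval to the other copies. Add the $d$ inequalities and use (5). This gives $\sum_{i:\,z_i(c)\in J}(\theta_i-\ell_i(a))=O(d\sqrt K\,n^{3/4})$. □

### 5.3 The portfolio

The actions are now the $kB$ pairs $(h,\tau)\in\mathcal H\times[B]$. Define $f_i(h,\tau)=\mathbf 1\{T(h,x_i)\le\tau\}/\tau$, and assume that $n\ge2$.

---

**Algorithm OG$^{list}$**

Initialization: let $L=\lceil B\ln n\rceil$ and $m=\lceil n^{4/5}\rceil$. Create copies $\mathcal E_1,\dots,\mathcal E_L$ of the learner of Lemma 5 with horizon $m$. Restart each copy after every $m$ updates.

For $i$ from 1 to $n$:

1. For each *slot* $t=1,\dots,L$, draw a list $\Lambda_{i,t}$ from $\mathcal E_t$ on input $z_i$. Append each $(h,\tau)\in\Lambda_{i,t}$ to $S_i$ independently with probability $1/\tau$.

2. Append $(h_1,B)$, and solve $x_i$ with $S_i$.

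3. With probability $m/n$, explore, and update each $\mathcal E_t$ with the loss vector $\mathbf 1-u_{i,t}f_i$. Here $u_{i,t}=1$ if no pair appended before slot $t$ has $T(h,x_i)\le\tau$, and $u_{i,t}=0$ otherwise.

---

**Theorem 5.** *For $\mathcal G_{d,1}$, algorithm* **OG**$^{list}$ *has ratio $4(d+1)$ and additive term $O(d^2kB^3n^{4/5}\log n)$. Its running time is polynomial in $n$, $d$, $k$, $B$ and the length of the descriptors.*

*Proof.* The bound on the running time follows from Lemma 5. Fix $G$, and let all sums over $i$ range over the rounds with $z_i\in G$. For $t\le L+1$, put $U_t=\mathbb E[\sum_iu_{i,t}]$. For $t\le L$, put $\delta_t=U_t-U_{t+1}\ge0$.

Given its list, slot $t$ appends a pair that solves $x_i$ with probability at least $\max_{a\in\Lambda_{i,t}}f_i(a)$. Given the earlier rounds, the list is drawn independently of $u_{i,t}$. Lemmas 2 and 5 therefore show that, for every action $a$,

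$$\mathbb E\Big[\sum_iu_{i,t}f_i(a)\Big]\le\delta_t+R,\qquad\text{where }0<R=O(d\sqrt{kB}\,n^{4/5}).\tag{6}$$

Let $S^*$ be optimal for $G$, and let $Q(y)$ be the number of rounds in $G$ with $T(S^*,x_i)>y$. The area under $Q$ is $\mathrm{OPT}(G)$. Suppose that $S^*$ gives $\tau_h$ of its first $\lfloor y\rfloor$ steps to $h$. Apply (6) to each pair $(h,\tau_h)$ with $\tau_h>0$, multiply by $\tau_h$, and sum. This gives

$$U_t-Q(y)\le y\,(\delta_t+R).$$

In particular, $Q(y_t)\ge U_t/2$ for $y_t=U_t/(2(\delta_t+R))$. The rectangles $[0,y_t]\times(U_{t+1}/2,\,U_t/2]$ are disjoint and lie under $Q$. Hence $\sum_ty_t\delta_t\le2\,\mathrm{OPT}(G)$.

Applying (6) to $(h_1,B)$ gives $U_t\le B(\delta_t+R)$. So $y_t\le B/2$ and $U_{t+1}\le(1-1/B)U_t+R$. Consequently,

$$\sum_{t=1}^LU_t=\sum_{t=1}^L2y_t(\delta_t+R)\le4\,\mathrm{OPT}(G)+LBR,\qquad U_{L+1}\le1+BR .$$

Slot $t$ is executed only if $u_{i,t}=1$, and its expected length, given all earlier choices, is at most $d+1$. The expected time on $G$ is thus at most

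$$(d+1)\sum_{t=1}^LU_t+BU_{L+1}+kBm .$$

Substituting the bounds above proves the theorem. □

If efficiency is not required, Lemma 5 can replace Lemma 3 in §3.2, with $m=\lceil n^{4/5}\rceil$. This gives the optimal ratio $d+1$ with additive term $O(n^{4/5})$, for fixed $d$, $B$ and $k>d$.

### 5.4 A matching hardness result

The computational factor 4 and the width must both be paid.

**Theorem 6.** *Fix $d$ and $s$, let $r=w(\mathcal G_{d,s})$, and let $\alpha<4r$. Unless NP = RP, no polynomial-time portfolio for $\mathcal G_{d,s}$ has ratio $\alpha$ and additive term $\mathrm{poly}(k,B)\,n^{1-\Omega(1)}$.*

*Proof.* Let $M$ be a large constant; $o(1)$ refers to $M\to\infty$. Take an input of Theorem 2 with $\epsilon=1/M$ and $c_0=\ln M$. We may assume that $t\ge M$, since otherwise exhaustive search decides the input.

Put $\beta=-\ln(1-1/t)$, so that $1/t\le\beta\le1/(t-1)$. In the no case, any $x$ sets leave at least a fraction $e^{-\beta x}-1/M$ of the elements uncovered. For $x>c_0t$, this holds because the bound is negative.

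Make disjoint copies of the set system, indexed by $(j,v)\in[r]\times[M]$. Sets become heuristics and elements become instances. A set needs one unit on its own elements, and $B=2rMt$ units on all others. Let $\zeta=\sum_{v\le M}v^{-2}<2$. The distribution $D_j$ picks $v$ with probability $v^{-2}/\zeta$, and then a uniform element of copy $(j,v)$.

In the yes case, running the covers of $(j,1),(j,2),\dots$ in order shows that

$$\min_Sc_j(S)\le c:=\frac t\zeta\sum_{v\le M}\frac1v .$$

In the no case, suppose that $S$ gives $x_{j,v}$ of its first $y<B$ steps to copy $(j,v)$. Then

$$\zeta\sum_j\Pr_{x\sim D_j}[T(S,x)>y]\ge\sum_{j,v}v^{-2}e^{-\beta x_{j,v}}-\frac{2r}M.\tag{7}$$

Consider the integers $y$ with $\ln M\le\beta y/(2r)\le M/\ln M$. All of them are less than $B$. For such a $y$, let $E=\lceil\beta y/(2r)\rceil$. Then

$$\min_{x\ge0}\Big\{v^{-2}e^{-\beta x}+\frac{\beta x}{E^2}\Big\}=\begin{cases}(1+2\ln(E/v))/E^2&\text{if }v\le E,\\ v^{-2}&\text{if }v>E.\end{cases}$$

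By Stirling's formula, the terms with $v\le E$ sum to $(3-o(1))/E$. The terms with $E<v\le M$ sum to $(1-o(1))/E$. Since $\sum_{j,v}x_{j,v}=y$, the right side of (7) is at least

$$\frac{(4-o(1))r}E-\frac{\beta y}{E^2}-\frac{2r}M\ge\frac{4r^2-o(1)}{\beta y}.$$

The reciprocals of these values of $y$ sum to $(1-o(1))\ln M$. So in the no case, every schedule satisfies

$$\sum_jc_j(S)\ge(4r^2-o(1))\,\frac{t\ln M}\zeta=(4r^2-o(1))(c+1).$$

Choose $\alpha<\alpha'<\alpha''<4r$. Fix $M$ so that this bound exceeds $\alpha''r(c+1)$. Simulate the portfolio on the sequence of Lemma 1, following one path of the tree from Theorem 4. Because $r$ is constant, a polynomially large $n$ makes the last term in Lemma 1 at most $(\alpha'-\alpha)r$.

Pick $i$ uniformly, and accept if $\sum_jc_j(S_i)\le\alpha''r(c+1)$. This test takes polynomial time and never accepts in the no case. In the yes case, Lemma 1 and Markov's inequality show that it accepts with probability at least $1-\alpha'/\alpha''$. □

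## 6 Related Work

Our results draw on work about scheduling and about online learning. We discuss each in turn, and then their combinations.

### 6.1 Scheduling approaches

Feige *et al.* [11] proved that 4 is the approximation threshold for min-sum set cover. Streeter and Golovin [17] gave the online greedy algorithm for schedules. The slots and the appending probabilities $1/\tau$ in §5.3 come from [17]. The area argument there and the weights $v^{-2}$ in §5.4 come from [11]. Kapralov *et al.* [14] combined Theorem 2 with an online adversary to obtain a tight bound for welfare maximization, and Theorem 6 follows the same general plan.

### 6.2 Machine learning approaches

Guarantees for overlapping sets of rounds are now studied under the name *multi-group learning*. Blum and Lykouris [5] treat finitely many groups using sleeping experts. Deng *et al.* [8] treat infinite classes when the descriptors are independent, smoothed, or drawn from a set announced in advance. Gupta and Roughgarden [12] showed that real parameters can defeat online algorithm selection in the worst case. They and Balcan *et al.* [3] obtain positive results by restricting the input. We leave the input unrestricted and determine how much parallelism compensates.

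The work closest to Theorem 3 is that of Moran *et al.* [16], who characterize online classification with lists by extending Littlestone's dimension [15]. The rank argument in Step 1 of §3.3 adapts theirs. Their learner sees the correct labels and is judged by its total number of mistakes. Ours faces arbitrary losses and is judged separately on every feature, so it cannot offset a deficit on one feature by a gain elsewhere. Steps 2 and 3 address this difference. Bhaskara *et al.* [4] use the best of a few probed actions for another purpose, namely to reduce regret that is already sublinear.

Several other tools are borrowed. The reduction to a prior is a standard use of minimax duality [1]. Choosing a window at a random scale appears in Drucker's work on prediction [9]. The length penalty in Lemma 4 is a vector form of the fused lasso [19], and condition (5) is in the spirit of potential-based approachability [7].

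### 6.3 Integrated approaches

Practical systems such as 3S [13] and SUNNY [2] combine schedules with nearest-neighbor rules on numeric attributes, and are evaluated experimentally. The guarantee we study is that of Streeter and Smith [18]. Their portfolio selects one schedule from those that the features propose. For infinite classes, our results identify how many such schedules must run together.

## 7 Conclusions

We determined what it costs a portfolio to be competitive on every feature of an arbitrary class. There are three main findings.

1. The optimal ratio is always an integer, $\min\{k,w(\mathcal G)\}$. When $k$ and the width are at least 2, selecting single heuristics gives no ratio independent of the time limit.

2. Cutoffs on $d$ numeric attributes can be left unspecified at a cost of a factor $d+1$. Arbitrary conjunctions raise the factor to $2^d$, and linear rules raise it to $k$.

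3. For ranges of single attributes, the optimal polynomial-time ratio is $4(d+1)$, unless NP = RP.

Two questions remain. We do not know whether the bound of Theorem 6 can be attained in polynomial time for $s\ge2$. We also do not know the best exponent of $n$ in Theorem 5.
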